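# Two Comparators Suffice for Online Learning with Hints and Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the value of hints in full-information online learning with movement costs is decided by pairs of comparators. Losses lie in $[0,1]$ and are fixed in advance, and one move costs at most $D$. The actions, hints and movement cost are otherwise arbitrary.

Suppose that for any two comparators, some learner captures on every time interval a $\delta$ fraction of the better one's advantage over their average, up to an additive $R$. Such a learner may have linear regret. Given $\delta$ and $R$, we convert it into an algorithm whose expected regret against $N$ comparators is $O\big((\frac{R+D}{\delta^2}+\frac1\delta)\log N\big)$, including movement and independently of the horizon.

Consequently, in every hint model closed under restriction to time intervals, the minimax regret is at most $O(\log N)$ times the sum of $D+1$ and the regret against the hardest pair. We also find a sharp threshold for experts with switching cost $D$. Exact hints about which of two experts will first lead by a margin $w\ge1$ give bounded regret if $w>2D$, and leave $\Omega(\sqrt T)$ regret if $w<2D$.

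## 1 Introduction

In online learning, an algorithm picks an action in each of $T$ rounds and then sees that round's loss function. Its regret against the best fixed action typically grows as $\sqrt T$. Hints can change this rate. On the Euclidean ball, a direction weakly correlated with the next cost vector already gives logarithmic regret [3, 6].

**Movement costs.** Bhaskara, Cutkosky, Kumar and Purohit [4] asked how much of this gain survives a charge of $\|x_t-x_{t-1}\|^{1+\epsilon}$ per move. For linear costs on the ball and $0<\epsilon<1$, they found the rate $\tilde\Theta(T^{1/(2+\epsilon)})$ with direction hints and $\tilde\Theta(T^{(1-\epsilon)/2})$ with direction and length hints. For $\epsilon=0$, they showed that even exact knowledge of the next cost leaves $\Omega(\sqrt T)$ regret.

Both lower bounds in [4] use just two comparators, the endpoints of a segment, and yet they match upper bounds against the whole ball. We show that this reflects a general principle, which needs neither geometry nor convexity and holds even when hints concern many future rounds. The principle also identifies hints that do help when movement is charged by a metric.

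**Our results.** Throughout, the adversary is oblivious, losses lie in $[0,1]$, a move costs at most $D$, and regret is in expectation and includes movement.

1. *Boosting.* Weak learners for pairs, with known edge $\delta$ and additive error $R$ on every interval, yield regret $O\big((\frac{R+D}{\delta^2}+\frac1\delta)\log N\big)$ against $N$ comparators (Theorem 3.4). This is optimal for $D=0$, $\delta\le1/8$ and large $T$ (Theorem 4.3).

2. *Two comparators suffice.* In any hint model closed under restriction to intervals, let $V_N$ be the minimax regret and $V_2$ that of the hardest pair. For all $n\le T$ (Theorem 3.6),
$$V_2(T)\le V_N(T)\le O(\log N+T/n)\,\big(V_2(n)+D+1\big).$$
For experts with memoryless pairwise hints, the choice $n\approx T/\log N$ is tight up to absolute constants and an additive $O((D+1)\log N)$ (Theorem 3.7). For exact hints, this carries both rates of [4] to the simplex with the optimal power of $\log N$ (Corollary 3.8).

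3. *Hints that overcome switching costs.* Suppose one bit predicts, with edge $\delta$, which of two experts will first lead by $w\ge1$. The regret is independent of $T$ whenever $\delta w>2D$ (Theorem 3.9). It is $\Omega(\sqrt T)$ if $w<2D$, or if $w$ is an integer and $\delta w\le D/2$ (Theorem 4.2).

**Earlier work and technique.** The closest results concern comparison queries without movement costs. Bhaskara, Gollapudi, Im, Kollias and Munagala [5] obtain $O(\log N)$ regret by drawing two experts from a stable distribution and asking which is better in the coming round. Di Gregorio, Gupta, Leonardi and Russo [7] extend this to few queries and unknown noise, by cancelling the variance term of exponential weights. We take from these papers the use of two independent samples. Their queries give a gain in each single round, which is our case $R=D=0$.

With movement costs, a gain may appear only over a long interval, and each change of the sampled pair costs up to $R+D$. Exponential weights with rate $\eta$ can change its sample about $\eta T$ times even under lazy sampling [8, 10], which brings back $\sqrt T$. A tournament does not apply either, since the guarantee concerns two comparators and says nothing about two learners. Online boosting [2] reweights the losses, after which the hints need not be informative.

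We instead update a comparator's weight only when its cumulative regret has moved by a fixed amount. Measuring time by level crossings is familiar from pathwise finance [12]. Our main step, Lemma 3.2, shows that such updates force the two sampled comparators to drift apart often enough to pay for all the updates.

## 2 Preliminaries

Let $\mathcal X$ be an action set with movement cost $d:\mathcal X^2\to[0,D]$, where $d(x,x)=0$. An *instance* consists of fixed functions $f_1,\dots,f_T:\mathcal X\to[0,1]$ and a random hint sequence $h_1,\dots,h_T$. The law of the hints may depend on all the losses. We assume measurability throughout.

In round $t$, the algorithm sees $h_t$, plays $x_t$, and then sees $f_t$. Its cost is
$$\mathrm{cost}=\sum_{t=1}^Tf_t(x_t)+\sum_{t=2}^Td(x_{t-1},x_t).$$

There is a set $\mathcal U\subseteq\mathcal X$ of $N\ge2$ comparators, with losses $\ell_t(a)=f_t(a)$. An interval in a subscript denotes a sum, as in $\ell_I(a)=\sum_{t\in I}\ell_t(a)$. The regret against $u$ is $\mathcal R(u)=\mathbb E[\mathrm{cost}]-\ell_{[T]}(u)$, and the *regret* is $\max_u\mathcal R(u)$.

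Lemma 3.1 through Theorem 3.4 allow more general comparators. They need only that the numbers $\ell_t(a)$ are deterministic, are known after round $t$, and satisfy $|\ell_t(a)-\ell_t(b)|\le G$. By default $G=1$.

A *pair learner* specifies, for all $a,b\in\mathcal U$ and every round $s$, an online algorithm that starts playing in round $s$. It uses fresh random bits and may read all hints and losses revealed so far. For $I=[s,t]$, let $\mathrm{cost}_{ab}(I)$ be its expected cost on $I$, with no charge for its initial position. Write $\mathrm{avg}_{ab}(I)=(\ell_I(a)+\ell_I(b))/2$.

**Definition 2.1.** Let $\delta\in(0,1]$, $R\ge0$ and $\rho_1,\dots,\rho_T\ge0$. A pair learner is *$(\delta,R)$-weak with slack $\rho$* on an instance if, for all $a,b$ and all intervals $I$,
$$\mathrm{cost}_{ab}(I)\le\mathrm{avg}_{ab}(I)-\frac\delta2\,|\ell_I(a)-\ell_I(b)|+R+\rho_I .$$

The slack is zero unless mentioned. For $\delta=1$, the condition then says that the regret against the pair is at most $R$. For $\delta<1$, it permits linear regret.

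**Races.** Given $a,b$ and a margin $\Delta>0$, we cut an interval $I$ into *$\Delta$-races*. The first race begins with $I$. A race *finishes* in the first round at which the sum of $\ell_t(a)-\ell_t(b)$ since its beginning has absolute value at least $\Delta$. The next race begins in the following round, and the last may be unfinished. The *winner* of a finished race is the comparator with the smaller loss on it. Let $n_{ab}(I)$ be the number of finished $\Delta$-races.

## 3 Algorithms

An inner learner maintains a distribution $p_t$ over comparators and never reads the hints. An outer learner keeps two independent samples from $p_t$ and follows the pair learner for them. The samples change as rarely as possible, in the spirit of [8, 10]. The overhead is $O(N)$ time per round.

> **Algorithm 1** Outer learner.
>
> **Input:** a pair learner, a prior $\pi$ of full support, parameters $\Delta,\eta$.
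>
> Draw $a_1,b_1$ independently from $p_1=\pi$. For $t=1,\dots,T$:
> 1. If $t=1$ or $(a_t,b_t)\ne(a_{t-1},b_{t-1})$, start a new run of the pair learner for $(a_t,b_t)$.
> 2. Play the action of the current run.
> 3. Send $\ell_t$ to the inner learner and receive $p_{t+1}$.
> 4. Set $a_{t+1}=a_t$ with probability $\min\{1,p_{t+1}(a_t)/p_t(a_t)\}$. Otherwise draw $a_{t+1}$ in proportion to $(p_{t+1}-p_t)_+$.
> 5. Obtain $b_{t+1}$ from $b_t$ in the same way, independently.

> **Algorithm 2** Inner learner.
>
> Set $r_0=\bar r_0=0$. On receiving $\ell_t$, let $m_t=\langle p_t,\ell_t\rangle$, and for each $a$:
> 1. Set $r_t(a)=r_{t-1}(a)+m_t-\ell_t(a)$.
> 2. If $|r_t(a)-\bar r_{t-1}(a)|\ge3\Delta$, *refresh* $a$ by setting $\bar r_t(a)=r_t(a)$. Otherwise set $\bar r_t(a)=\bar r_{t-1}(a)$.
>
> Return $p_{t+1}(a)\propto\pi(a)\exp(\eta\bar r_t(a))$.

### 3.1 Basic properties

Fix an instance, and assume $G\le\Delta$ and $4\eta\Delta\le1$. The distributions $p_t$ and the refresh times are deterministic. Define
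$$q_t=\sum_{a\text{ refreshed in round }t}p_t(a),\qquad U=\sum_{t=1}^Tq_t,\qquad\Psi=\frac12\sum_{t=1}^T\|p_{t+1}-p_t\|_1 .$$
Each of $a_t$ and $b_t$ has law $p_t$, and each sequence changes at most $\Psi$ times in expectation. We first bound the inner learner's movement and regret by $U$.

**Lemma 3.1.** *We have $\Psi\le8\eta\Delta U$. For every $u\in\mathcal U$,*
$$m_{[T]}-\ell_{[T]}(u)\le\frac1\eta\ln\frac1{\pi(u)}+6\Delta+64\eta\Delta^2U .$$

*Proof.* Put $e_t=\bar r_t-r_t$ and $\xi_t=\eta(\bar r_t-\bar r_{t-1})$. We always have $|e_t(a)|<3\Delta$, and $r_t(a)$ changes by at most $\Delta$ per round. Hence $|\xi_t(a)|\le4\eta\Delta\le1$, and $\xi_t(a)=0$ unless $a$ is refreshed.

Let $Z_t=\langle p_t,\exp\xi_t\rangle$, so that $p_{t+1}=p_t\exp(\xi_t-\ln Z_t)$. Using $1-e^{-x}\le x$, $\ln Z\le Z-1$, and $e^x-1\le2x$ on $[0,1]$,
$$\begin{aligned}
\tfrac12\|p_{t+1}-p_t\|_1&=\big\langle p_t,(1-\exp(\xi_t-\ln Z_t))_+\big\rangle\\
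&\le(Z_t-1)_++\langle p_t,(-\xi_t)_+\rangle\\
&\le2\langle p_t,|\xi_t|\rangle\le8\eta\Delta q_t .
\end{aligned}$$
Summing over $t$ proves the first claim.

Next, $\prod_tZ_t=\langle\pi,\exp(\eta\bar r_T)\rangle$, and $e^x\le1+x+x^2$ on $[-1,1]$. Therefore
$$\ln\pi(u)+\eta\bar r_T(u)\le\sum_t\ln Z_t\le\sum_t\langle p_t,\xi_t\rangle+16\eta^2\Delta^2U .$$
Since $\langle p_t,r_t-r_{t-1}\rangle=0$, summation by parts gives
$$\frac1\eta\sum_t\langle p_t,\xi_t\rangle=\sum_t\langle p_t,e_t-e_{t-1}\rangle=\langle p_{T+1},e_T\rangle+\sum_t\langle p_t-p_{t+1},e_t\rangle\le3\Delta+6\Delta\Psi .$$
Combine these bounds with $m_{[T]}-\ell_{[T]}(u)=r_T(u)\le\bar r_T(u)+3\Delta$ and the first claim. □

A *segment* is a maximal interval on which $(a_t,b_t)$ is constant. Let $K$ be the number of segments, so that $\mathbb EK\le1+2\Psi$. Cut each segment into the $\Delta$-races of its own pair, and let $Y$ be the total number that finish. The next lemma bounds $Y$ from below by the same quantity $U$.

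**Lemma 3.2.** *$2\,\mathbb EY\ge U-3\Psi-1$.*

*Proof.* A *leg* of $a$ is an interval that starts in round 1 or just after a refresh of $a$, and ends at the next refresh of $a$. Every leg $J$ of $a$ satisfies $|m_J-\ell_J(a)|\ge3\Delta$. Call the leg *held* if $a_t=a$ throughout $J$. Held legs are pairwise disjoint. Let $H$ be their number.

*Many legs are held.* The expected number of rounds $t$ in which $a_t$ is refreshed is $U$. Each such round ends a leg of $a_t$. If that leg is not held, charge it to the last round $\tau\le t$ with $a_\tau\ne a_{\tau-1}$.

No $\tau$ is charged twice. Indeed, if $t<t'$ were both charged to $\tau$, the sample would be constant on $[\tau,t']$. The leg ending at $t'$ would then lie in $(t,t']$ and be held. Thus
$$\mathbb EH\ge U-\Psi .\tag{1}$$

*On a held leg the two samples separate.* Put $z_t=\ell_t(b_t)-\ell_t(a_t)$, and condition on the whole sequence $(a_t)$. This determines the held legs. By independence, $\ell_t(b_t)$ still has mean $m_t$. So on a held leg $J$ of $a$, the conditional mean of $z_J$ is $m_J-\ell_J(a)$. Jensen's inequality gives
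$$\mathbb E\sum_{J\text{ held}}|z_J|\ge3\Delta\,\mathbb EH .\tag{2}$$

*Separation requires finished races.* The races of all segments partition $[T]$. Let $v_t$ be the sum of $z$ from the start of the race containing $t$ through round $t$, except that $v_t=0$ if $t=0$ or if $t$ is the last round of its race. Then $|v_t|<\Delta$, and for $J=(s,t]$,
$$z_J=v_t-v_s+\sum_{\text{races }C\text{ with last round in }J}z_C .$$
Each of the $Y$ finished races has $|z_C|\le2\Delta$. Each of the at most $K$ unfinished ones has $|z_C|\le\Delta$. Since held legs are disjoint,
$$\sum_{J\text{ held}}|z_J|\le2\Delta H+2\Delta Y+\Delta K .$$
Comparing with (2) yields $2\,\mathbb EY\ge\mathbb EH-\mathbb EK$. Now apply (1) and $\mathbb EK\le1+2\Psi$. □

It follows that any fixed profit per race removes the dependence on the horizon.

**Theorem 3.3.** *Let $G\le\Delta$ and $0<\kappa\le\Delta$. Suppose that, for all $a,b$ and $I$, the pair learner satisfies*
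$$D+\mathrm{cost}_{ab}(I)\le\mathrm{avg}_{ab}(I)-\kappa\,n_{ab}(I)+\Delta+\rho_I .\tag{3}$$
*Then Algorithm 1 with $\eta=\kappa/(200\Delta^2)$ guarantees, for every $u$,*
$$\mathcal R(u)\le\frac{200\Delta^2}{\kappa}\ln\frac1{\pi(u)}+8\Delta+\rho_{[T]} .$$

*Proof.* The sequences $(a_t)$ and $(b_t)$ are independent of the hints and of the pair learner's random bits. We may therefore condition on them and apply (3) to every segment. The term $D$ pays for entering the segment. Taking expectations,
$$\mathbb E[\mathrm{cost}]\le m_{[T]}-\kappa\,\mathbb EY+\Delta\,\mathbb EK+\rho_{[T]} .$$
By Lemma 3.2 and $\kappa\le\Delta$, the two middle terms sum to at most $-\kappa U/2+\frac72\Delta\Psi+\frac32\Delta$. Lemma 3.1 now gives
$$\mathcal R(u)\le\frac1\eta\ln\frac1{\pi(u)}+8\Delta+\Big(92\eta\Delta^2-\frac\kappa2\Big)U+\rho_{[T]} .$$
The coefficient of $U$ is negative. □

### 3.2 Boosting weak pair learners

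A weak learner earns a profit per race once the margin is large enough to cover a restart. This gives our main theorem.

**Theorem 3.4.** *Given a pair learner, a prior $\pi$ and parameters $\delta,R$, put $\Delta=\max\{G,4(R+D)/\delta\}$. There is an algorithm, which does not need to know $T$ or $\rho$, such that*
$$\mathcal R(u)\le\frac{800\Delta}{\delta}\ln\frac1{\pi(u)}+8\Delta+\rho_{[T]}$$
*for every $u$, on every instance where the pair learner is $(\delta,R)$-weak with slack $\rho$.*

*Proof.* Define a new pair learner that restarts the given one after each finished $\Delta$-race. On an interval $I$ with $n=n_{ab}(I)$, it makes at most $n+1$ runs. Applying Definition 2.1 to each run, and paying $D$ to enter each,
$$D+\mathrm{cost}_{ab}(I)\le\mathrm{avg}_{ab}(I)-\frac{\delta\Delta}2n+(n+1)(R+D)+\rho_I .$$
Since $R+D\le\delta\Delta/4$, condition (3) holds with $\kappa=\delta\Delta/4$. Apply Theorem 3.3. □

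The prior also lets us compete with changing comparators, as in [9]. The proof is in Appendix A, and the resulting algorithm is not efficient.

**Corollary 3.5.** *Let $\mathcal U\subseteq\mathcal X$, let $T,\delta,R$ be known, and suppose the pair learner is $(\delta,R)$-weak. One algorithm has regret*
$$O\Big(\Big(\frac{R+D}{\delta^2}+\frac1\delta\Big)\big(\log N+k\log(NT)\big)\Big)$$
*against every sequence in $\mathcal U^T$ with $k$ changes, simultaneously for all $k$.*

### 3.3 From two comparators to many

A *hint model* is a set of instances closed under restriction to time intervals, where restricted hints keep their marginal law. Hints may be noisy, dependent over time, or about a window of future rounds, and the losses may be constrained.

Let $V_N(T)$ be the minimax regret against $\mathcal U$ over instances of length at most $T$, including the empty one. The algorithm is not told the actual length. Let $V_2(T)$ be the largest such value over two-element subsets of $\mathcal U$, with the same actions and hints.

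**Theorem 3.6.** *In every hint model, for $1\le n\le T$,*
$$V_2(T)\le V_N(T)\le O(\log N+T/n)\,\big(V_2(n)+D+1\big),$$
*with an absolute implied constant.*

*Proof.* The first inequality is immediate. For the second, put $R=V_2(n)+1$. For each $a,b$, take an algorithm with regret at most $R$ against $\{a,b\}$ on instances of length at most $n$. The pair learner runs it from its starting round, and restarts it in every round $t$ for which $n$ divides $t-1$.

Each run sees an instance of the model of length at most $n$. A sum of minima is at most the minimum of the sums. So this pair learner is $(1,R)$-weak, with slack $R+D$ in the $\lceil T/n\rceil$ restart rounds and zero elsewhere. Apply Theorem 3.4 with the uniform prior. □

In particular, regret against a finite set is bounded in $T$ if and only if it is bounded against each pair. For 1-Lipschitz losses on a subset of the unit ball of $\mathbb R^k$, a $1/T$-net extends the theorem to all comparators, with $\log N$ replaced by $k\log(3T)$.

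The bound is tight for a broad class of experts problems. Let the actions be the simplex in $\mathbb R^N$, with linear losses $\ell_t\in[0,1]^N$ and the vertices as comparators. The movement cost is $\varphi(\frac12\|x-x'\|_1)$, for any nondecreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=D$.

A *memoryless pairwise rule* assigns to each $z\in[-1,1]$ a nonempty set $Q(z)$ of laws on an alphabet. We require that some involution of the alphabet carries $Q(z)$ to $Q(-z)$ for all $z$. The hint in round $t$ is a table whose entry for $a<b$ has a law in $Q(\ell_t(a)-\ell_t(b))$. Tables are independent across rounds, and the adversary chooses the dependence within a table. Write $W_N(T)$ for the minimax regret with $N$ experts.

**Theorem 3.7.** *Let $k=\lfloor\log_2N\rfloor\le T$ and $n=\lfloor T/k\rfloor$. For every memoryless pairwise rule and every $\varphi$ as above,*
$$k\,W_2(n)\le W_N(T)\le O(k)\,\big(W_2(n)+D+1\big).$$

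*Proof.* Against a pair $a,b$, an algorithm can play on the edge joining them and read only their table entry. Hence $V_2(n)\le W_2(n)$. Since $T/n\le2k$, Theorem 3.6 gives the upper bound. The lower bound is Theorem 4.4. □

The algorithm reads just one table entry per round. Appendix B derives the following from the one-dimensional games of [4].

**Corollary 3.8.** *Let the movement cost on the simplex be $\frac12\|x-x'\|_1^{1+\epsilon}$, and let $T/\log N$ exceed a constant depending on $\epsilon$.*

1. *If $\epsilon>0$ and each entry gives the sign of the loss difference, with ties broken arbitrarily, then $W_N(T)=\Theta_\epsilon\big(T^{\frac1{2+\epsilon}}(\log N)^{\frac{1+\epsilon}{2+\epsilon}}\big)$.*
2. *If $0\le\epsilon<1$ and each entry gives the difference itself, then $W_N(T)=\Theta_\epsilon\big(T^{\frac{1-\epsilon}2}(\log N)^{\frac{1+\epsilon}2}\big)$.*

### 3.4 Race hints

Now let $\mathcal X=\mathcal U=[N]$, and let every switch cost $D$. Fix a margin $w\ge1$ and an edge $\delta\in(0,1]$. For each pair of distinct experts, cut $[T]$ into $w$-races. In the first round of each race, a *race hint* names one of the two experts. Nothing is promised about how long the race will last.

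A finished race is *bad* if its hint names the winner with probability below $(1+\delta)/2$. No independence between hints is assumed. Let $B$ be a known upper bound on the number of rounds in which some bad race begins.

**Theorem 3.9.** *If $g=\delta w/2-D$ is positive, there is an algorithm with regret*
$$O\left(\frac{w^2\log N}{g}+w\sqrt{\frac{wB\log N}{g}}\right).$$
*For $B=0$ and $\delta w\ge4D$, this is $O(w\log N/\delta)$.*

*Proof.* Consider the pair learner that plays the expert named for the current $w$-race, or plays $a$ if $a=b$. Fix $I$, and let $F$ be the number of finished $w$-races contained in $I$.

On each of these races that is not bad, the expected loss is at least $\delta w/2$ below the pair's average. A bad race misses this bound by at most $(w+1)/2+\delta w/2\le2w$.

At most two other races meet $I$, one at each end. On their intersections with $I$, the loss differences have absolute value at most $3w$ and $w$ respectively. Together they add at most $2w$ to the average. Movement, including entry, costs at most $D(F+2)\le DF+w$. Thus
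$$D+\mathrm{cost}_{ab}(I)\le\mathrm{avg}_{ab}(I)-gF+3w+\rho_I,$$
where $\rho_t=2w$ if a bad race begins in round $t$, and $\rho_t=0$ otherwise.

Take $\Delta=4w$. An interval in which no $w$-race finishes has loss difference below $2w$ in absolute value. Hence every finished $\Delta$-race of $I$ contains the finish of a $w$-race, and $n_{ab}(I)\le F+1$. Since $g\le w$, condition (3) holds with $\kappa=g$.

To limit the effect of bad hints, we mix as in [5]. Each run follows the hints with probability $\lambda$, and otherwise stays on a uniformly random member of its pair. Then (3) holds with $\kappa=\lambda g$ and slack $\lambda\rho$. Theorem 3.3 bounds the regret by
$$\frac{3200w^2\ln N}{\lambda g}+32w+2w\lambda B .$$
Choose $\lambda=\min\{1,\sqrt{w\ln N/(gB)}\}$, with $\lambda=1$ if $B=0$. □

## 4 Lower bounds

We now bound the threshold for race hints from the other side, and show that the reductions are tight. A joint law of losses and hints is a mixture of instances, obtained by conditioning on the losses. It therefore suffices to bound the average regret of deterministic algorithms. We use Khintchine's inequality [11]: a sum of $m$ independent uniform signs has expected absolute value at least $\sqrt{m/2}$.

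For two experts, set $\ell_t(1)=(1-z_t)/2$, $\ell_t(2)=(1+z_t)/2$ and $S_t=z_1+\dots+z_t$.

**Lemma 4.1.** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration such that $\mathcal F_t$ determines the losses through round $t$ and the hints through round $t+1$. Suppose $S_t+\mu_t$ is a martingale for some adapted process with $|\mu_t|\le D$. With switching cost $D$, every algorithm has average regret at least $\frac12\mathbb E|S_T|-D$.*

*Proof.* Let $y_t=1$ if the algorithm plays expert 1, and $y_t=-1$ otherwise. If it switches $M$ times, its regret is $\frac12|S_T|-\frac12\sum_ty_tz_t+DM$. Since $y_t$ is $\mathcal F_{t-1}$-measurable,
$$\mathbb E\sum_ty_tz_t=-\mathbb E\sum_ty_t(\mu_t-\mu_{t-1})=\mathbb E\Big[y_1\mu_0-y_T\mu_T+\sum_{t<T}(y_{t+1}-y_t)\mu_t\Big]\le2D+2D\,\mathbb EM .\qquad□$$

**The hinted walk.** Two of our constructions use the following process, for an integer $w\ge1$. Let $z_1,z_2,\dots$ be independent uniform signs, cut into $w$-races. Race $i$ has sum $w\sigma_i$ and expected length $w^2$. By symmetry, the $\sigma_i$ are independent uniform signs, independent of the lengths. The hint for race $i$ is $\sigma_i\nu_i$, where the $\nu_i$ are independent signs of mean $\delta$, independent of the walk. Given the entire walk, each hint is correct with probability $(1+\delta)/2$.

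Consider the race containing round $t+1$. Let $\sigma$ be its sign, $h$ its hint, and $x\in(-w,w)$ its partial sum after round $t$. Given $z_1,\dots,z_t$, the sign $\sigma$ has mean $x/w$. So, conditionally on these steps, Bayes' rule gives
$$\Pr[h]=\frac{w+\delta hx}{2w},\qquad\mathbb E[\sigma\mid h]=\frac{x+\delta hw}{w+\delta hx},\qquad\mathbb E[z_{t+1}\mid h]=\frac{\delta h}{w+\delta hx}.\tag{4}$$
Conditioning also on the hints of other races does not change these formulas.

**Theorem 4.2.** *Consider race hints with $B=0$ and $N\ge2$. Every algorithm has worst-case regret $\Omega(\sqrt T)$ as $T\to\infty$, with a constant depending on $w$ and $D$, in each of these cases:*

1. *$w<2D$, even if all hints are correct;*
2. *$w$ is an integer and $\delta w\le D/2$.*

*Proof.* By duplicating an expert, we may assume $N=2$.

(1) Choose an integer $L\ge w+1$ and a number $\beta>0$ with $w+2\beta\le2D$ and $2\beta<w/L$. Divide time into periods of $2L$ rounds, and draw independent uniform signs $\zeta_j$. In period $j$, let $S$ rise by $w+\beta+\beta\zeta_j$ in $L$ equal steps, and then fall by $w+\beta$ in $L$ equal steps.

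All steps have size at most 1. Since $(w+2\beta)(1-1/L)<w$, the $w$-races are exactly the half-periods. Their winners alternate, so a fixed hint sequence is always correct.

For $2L(j-1)\le t<2Lj$, let $\mathcal F_t$ be generated by $\zeta_1,\dots,\zeta_j$, and put $P_t=\beta(\zeta_1+\dots+\zeta_j)$. This is a martingale, and $S_t-P_t\in[-\beta,w+\beta]$. Thus $\mu_t=P_t-S_t+w/2$ satisfies $|\mu_t|\le w/2+\beta\le D$. Lemma 4.1 applies, and
$$\mathbb E|S_T|\ge\beta\sqrt{T/(4L)}-w-\beta .$$

(2) Use the hinted walk. Let $\mathcal F_t$ be generated by the first $t$ steps and the hints of races begun by round $t+1$. By (4), the expected remaining displacement in the current race is
$$\mu_t=w\,\mathbb E[\sigma\mid\mathcal F_t]-x=\frac{\delta h(w^2-x^2)}{w+\delta hx}.$$
The denominator is at least $w-|x|$, so $|\mu_t|\le\delta(w+|x|)\le D$. Later races have conditional mean zero. Hence $S_t+\mu_t=\mathbb E[w\sum_{i\le T+1}\sigma_i\mid\mathcal F_t]$ is a martingale. Apply Lemma 4.1 with $\mathbb E|S_T|\ge\sqrt{T/2}$. □

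The remaining bounds label the experts by strings and give each coordinate its own block of rounds. This is a standard device; see, for example, [1].

**Theorem 4.3.** *Let $\delta\le1/8$ and $k=\lfloor\log_2N\rfloor$.*

1. *For integer $w\ge1$, any $D\ge0$ and $T\ge kw^2/\delta^2$, every algorithm with race hints and $B=0$ has worst-case regret at least $kw/(100\delta)$.*
2. *For $D=0$, any $R\ge0$ and large $T$, there is a family of instances on which one pair learner is $(\delta,R)$-weak, while every algorithm has worst-case regret $\Omega\big((R/\delta^2+1/\delta)\log N\big)$.*

*Proof.* (1) Label the experts by $\{\pm1\}^k$, using every label. Put $m=\lfloor1/(32\delta^2)\rfloor\ge1/(64\delta^2)$. Group the first $km$ races of the hinted walk into $k$ blocks of $m$ races, and let $\tau$ be the end of the last block. In block $j$, expert $a$ has loss $(1-a_jz_t)/2$. After $\tau$, all losses are $1/2$.

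For a pair of experts, the loss difference is $\pm z_t$ in blocks where their labels differ, and zero elsewhere. Each race of the pair is therefore a possibly empty stretch of zeros followed by one race of the walk, apart from a final stretch of zeros. Name the expert favored by the hint of that race of the walk, and use a fair coin for the final stretch. No race is bad.

We may reveal all hints of the walk at the start. By (4), given the steps so far, the average over $h$ of $|\mathbb E[z_{t+1}\mid h]|$ equals $\delta/w$. Those steps also determine whether $t<\tau$. Since $\mathbb E\tau=kmw^2$, the algorithm's expected loss is at least
$$\frac T2-\frac{\delta}{2w}\,\mathbb E\tau=\frac T2-\frac{kw}2\,m\delta .$$

The best expert's loss is below $T/2$ by half the sum, over the blocks, of the absolute displacement of the walk in that block up to time $T$. Markov's inequality gives $\Pr[\tau\le T]\ge1/2$, and this event is independent of the signs $\sigma_i$. So the best expert's expected loss is at most $T/2-\frac{kw}2\sqrt{m/8}$.

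Finally, $m\delta\le\frac12\sqrt{m/8}$. The regret is thus at least $\frac{kw}4\sqrt{m/8}\ge kw/(100\delta)$.

(2) Use these instances and the pair learner that follows the hints. Condition on the entire walk, and fix a pair and an interval $I$. On each finished race inside $I$, the learner beats the average in expectation by exactly $\delta/2$ times the absolute loss difference.

The parts of other races in $I$ have total absolute difference at most $4w$. On them, the learner's expected loss exceeds the average by at most $\delta/2$ times that amount. By the triangle inequality, the learner is $(\delta,4\delta w)$-weak. For $w=1$ it is $(\delta,0)$-weak, because each race has at most one nonzero step. These bounds persist when we condition only on the losses. Apply part (1) with $w=\max\{1,\lfloor R/(4\delta)\rfloor\}$. □

**Theorem 4.4.** *In the setting of Theorem 3.7, $W_N(T)\ge k\,W_2(n)$.*

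*Proof.* Fix a possibly randomized algorithm and $\beta>0$. Label the experts by $\{1,2\}^k$, using every label. We choose $k$ blocks in order, each from a two-expert instance of length at most $n$.

In block $j$, expert $a$ receives the loss of expert $a_j$ of that instance. Pairs with different $j$-th coordinates receive its hint, with the involution applied if their order is reversed. Other pairs receive independent samples from a fixed law in $Q(0)$. These tables obey the rule.

Once the earlier blocks are fixed, the algorithm induces a randomized two-expert algorithm for block $j$. The induced algorithm simulates the earlier blocks, builds the tables, and plays the marginal of coordinate $j$. Taking a marginal preserves the loss and does not increase $\ell_1$ distance.

We can therefore choose block $j$ so that the original algorithm's expected cost on it exceeds the better of its two losses by at least $W_2(n)-\beta$. One expert attains the better loss in every block. Sum over the blocks and let $\beta\to0$. □

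## 5 Conclusions

With full information and bounded movement costs, a weak advantage against every pair of comparators, available on every interval, can be boosted to regret independent of the horizon against any finite set. Up to a factor of $O(\log N)$ and an additive $O((D+1)\log N)$, the worth of a hint model can be read off from its two-comparator games.

Our reduction needs to know $\delta$ and $R$, and its running time is linear in $N$. On continuous domains it pays for a net, so it does not replace the dimension-free bounds of [4]. For noisy race hints with integer margin, we have located the threshold for $\delta w$ only between $D/2$ and $2D$.

## A Proof of Corollary 3.5

Put $C=R+D$. Treat each sequence $u\in\mathcal U^T$ as a comparator with losses
$$\ell'_t(u)=f_t(u_t)+4C\cdot\mathbf 1\{t\ge2,\ u_t\ne u_{t-1}\},$$
so that $G=1+4C$. For two sequences, run the given learner on their current entries, and restart it whenever either entry changes.

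Suppose the two sequences make $j$ changes in total in $I$. Let $A$ and $z$ be the average and the difference of their losses on $I$ without the surcharge. Let $A'$ and $z'$ be the same quantities with it. Summing over runs, and weakening the edge to $\delta/2$, bounds the expected cost by
$$A-\tfrac\delta4|z|+R+jC .$$
Since $A'=A+2Cj$ and $|z'|\le|z|+4Cj$, this is at most $A'-\frac\delta4|z'|+R$. So the new pair learner is $(\delta/2,R)$-weak for $\ell'$.

Give a sequence with $k$ changes prior mass proportional to $(NT)^{-k}$. The normalizing constant is $N\big(1+\frac{N-1}{NT}\big)^{T-1}\le eN$. Apply Theorem 3.4 and add back the surcharge $4Ck$. □

## B Proof of Corollary 3.8

Write a two-expert action as $(\frac{1+y}2,\frac{1-y}2)$, and let $c_t=\ell_t(1)-\ell_t(2)$. Twice the regret is then the regret on $[-1,1]$ with losses $c_ty$ and movement cost $|y-y'|^{1+\epsilon}$.

For this game, Theorems 4.3 and 4.2 of [4] give lower bounds of $\Omega(n^{1/(2+\epsilon)})$ with exact signs and $\epsilon>0$, and $\Omega(n^{(1-\epsilon)/2})$ with exact costs and $0\le\epsilon<1$. Their proofs are one-dimensional and apply to randomized algorithms.

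We need matching upper bounds without logarithms. Let $\Pi$ be the projection onto $[-1,1]$, and set $\bar y_1=0$ and $\bar y_{t+1}=\Pi(\bar y_t-\eta c_t)$. Put $s_t=|\bar y_{t+1}-\bar y_t|\le\eta$. The optimality condition for the projection gives, for $u\in[-1,1]$,
$$2\eta\,c_t(\bar y_{t+1}-u)\le(\bar y_t-u)^2-(\bar y_{t+1}-u)^2-s_t^2 .$$
Summing, $\sum_tc_t(\bar y_{t+1}-u)\le\frac1{2\eta}\big(1-\sum_ts_t^2\big)$.

With a sign hint $h_t$, play $y_t=\Pi(\bar y_t-\eta h_t)$. Then $c_ty_t\le c_t\bar y_{t+1}$ and $|y_t-y_{t-1}|\le3\eta$. The regret is at most $\frac1{2\eta}+n(3\eta)^{1+\epsilon}$, which is $O_\epsilon(n^{1/(2+\epsilon)})$ for $\eta=n^{-1/(2+\epsilon)}$.

With exact costs, play $y_t=\bar y_{t+1}$ and take $\frac1{2\eta}=n^{(1-\epsilon)/2}$. The quantity $s_t^{1+\epsilon}-\frac{s_t^2}{2\eta}$ is at most $n^{-(1+\epsilon)/2}$ if $s_t\le n^{-1/2}$, and is nonpositive otherwise. The regret is thus at most $2n^{(1-\epsilon)/2}$.

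These bounds determine $W_2(n)$ up to constants depending on $\epsilon$, and Theorem 3.7 gives both claims. □
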